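\documentclass[11pt]{amsart}
\usepackage{amssymb,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ent}{\mathcal{H}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\up}{u^{\ast}}
\newcommand{\ug}{u^{\diamond}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Worst-case efficiency in risk-sharing games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Nash equilibrium, risk sharing, heterogeneous beliefs, price of anarchy, retrading}

\begin{abstract}
In the risk-sharing game of Anthropelos and Kardaras, finitely many agents with exponential utilities and mutually equivalent beliefs choose which beliefs to report. We ask how much of the available gain from trade a Nash equilibrium must realise. Let $\up$ and $\ug$ be the aggregate gains in Arrow-Debreu equilibrium and in any Nash equilibrium, and let $\delta$ be the aggregate risk tolerance. We prove that $1-e^{-\ug/\delta}\ge\frac12(1-e^{-\up/\delta})$ always holds, and that $\frac12$ cannot be raised to $0.561$. With two agents, or with equal risk tolerances, the constant improves to $1-1/e$; the bound is then the exact worst case for every value of $\up$. For all other risk tolerances the constant $1-1/e$ fails. As a consequence, myopic retrading converges to a Pareto optimal allocation, and the unrealised gain decays at a geometric rate that is uniform in the number of agents, their beliefs and the equilibria selected.
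\end{abstract}

\maketitle

\section*{Introduction}

Since Borch \cite{Bor62}, efficient sharing rules have been the benchmark for the exchange of risk. When only a few institutions take part, each can move the terms of trade, and the benchmark is missed. Anthropelos and Kardaras \cite{AK17} model this by a game in which agents with constant absolute risk aversion report beliefs, and the Arrow-Debreu sharing rule is applied to the reports. They prove that Nash equilibria exist, that the traded securities are bounded, and that some welfare is lost whenever there is trade. Their formula for the loss involves the equilibrium itself, and in their Example 3.4 the Nash gain stays bounded while the Arrow-Debreu gain tends to infinity. (We use the numbering of the arXiv version of \cite{AK17}.)

That example might suggest that nothing can be guaranteed. The present paper asks whether this is so. \emph{Given only the size of the available gain from trade, how much of it must one round of the game realise, and how many rounds does it take to realise almost all of it?}

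\subsection*{Main contributions}
Measure an unrealised gain $\ell$ by $e^{\ell/\delta}-1$, where $\delta$ is the aggregate risk tolerance. For $\ell$ small relative to $\delta$, this is essentially $\ell/\delta$. We show that every Nash equilibrium at least halves this quantity, whatever the number of agents, their risk tolerances, their beliefs and the state space.

If there are two agents, or if all risk tolerances are equal, the quantity is divided by at least $e$. This factor is optimal at every size of the available gain, so the worst Nash gain is obtained in closed form as a function of the Arrow-Debreu gain. It is the same for two agents as for a million equally risk-tolerant ones. All other profiles of risk tolerances have a guaranteed factor strictly below $e$, although it tends to $e$ as the largest share of risk tolerance tends to zero. With one dominant agent it can fall below $2.275$. We do not determine the best universal factor within $[2,2.275)$.

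These bounds can be iterated. If the market keeps reopening and agents play an equilibrium of the one-shot game each time, their cumulative positions converge almost surely to a Pareto optimum. For two agents or equal risk tolerances, we find the exact worst-case number of rounds needed for a given accuracy.

\subsection*{Discussion}
The closest work, apart from \cite{AK17}, is that of Sonntag \cite{Son26}. It shows that equilibrium is unique for three agents and need not be for four or more, and compares numerically the welfare of three equilibria of one market. Our bounds hold for all equilibria. Like \cite{Son26}, we build examples by choosing the equilibrium first and reading off the beliefs. We know of no earlier lower bound on the Nash gain in terms of the Arrow-Debreu gain for this game.

Inefficiency has been computed in related models with mean-variance preferences or linear demands \cite{Ant17,AKV20}. In \cite{Ant17}, equally risk-averse agents trade almost the efficient volume once they are numerous. Our worst case is different: it comes from events that one agent regards as almost impossible, on which the endogenous liability bound of \cite{AK17} is almost reached.

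Comparing the worst equilibrium with the optimum is the idea of the price of anarchy \cite{KP99}. Well-known guarantees are $3/4$ for proportional allocation of a resource \cite{JT04} and $1-1/e$ for first-price auctions \cite{ST13}; our arguments do not use these. Myopic retrading was studied for Shapley-Shubik market games by Ghosal and Morelli \cite{GM04}, who show that certain Pareto optima can be approximated in this way. Forward-looking traders in thin markets are treated in \cite{Vay99,RW15}; they are outside our scope.

Section \ref{sec:game} recalls the game, Section \ref{sec:gains} gives the efficiency bounds, and Section \ref{sec:retrade} treats retrading. Proofs are collected in Appendix \ref{sec:proofs}.

\section{The Risk-Sharing Game}\label{sec:game}

\subsection{Agents and notation}
On a probability space $(\Omega,\mathcal F,\prob)$, let $\PP$ be the set of probabilities equivalent to $\prob$. Relative entropy is $\ent(\Q\,|\,\Q')=\E_\Q[\log(\ud\Q/\ud\Q')]$, and $X\sim Y$ means that $X-Y$ is almost surely constant. Agents are indexed by $I=\{0,\dots,n\}$, with $n\ge1$. Agent $i$ has risk tolerance $\delta_i>0$, beliefs $\prob_i\in\PP$ and utility
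\[
\U_i(X)=-\delta_i\log\E_{\prob_i}[\exp(-X/\delta_i)].
\]
Random endowments are absorbed into $\prob_i$ by exponential tilting \cite[\S1.3]{AK17}. Put $\delta=\sum_i\delta_i$, $\delta_{-i}=\delta-\delta_i$, $\lambda_i=\delta_i/\delta$ and $\lambda_{-i}=1-\lambda_i$. The probability space together with $(\delta_i,\prob_i)_{i\in I}$ is called a \emph{market}, and $\lambda=(\lambda_i)_{i\in I}$ is its \emph{profile}.

\subsection{Arrow-Debreu equilibrium}
By \cite[Theorem 1.2]{AK17}, the competitive valuation measure, securities and gains are given by
\[
\log\frac{\ud\Q^*}{\ud\prob}\sim\sum_{i}\lambda_i\log\frac{\ud\prob_i}{\ud\prob},\qquad
C_i^*=\delta_i\log\frac{\ud\prob_i}{\ud\Q^*}+\up_i,\qquad
\up_i=\delta_i\ent(\Q^*|\,\prob_i).
\]
The Pareto optimal allocations are the $(C_i^*+z_i)_{i\in I}$ with constants $z_i$ summing to zero. The aggregate gain $\up=\sum_i\up_i$ is finite, and substituting the density of $\Q^*$ gives
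\begin{equation}\label{eq:ustar}
\up=-\delta\log\E_\Q\Big[\prod_{i}(\ud\prob_i/\ud\Q)^{\lambda_i}\Big],\qquad\forall\,\Q\in\PP.
\end{equation}

\subsection{Nash equilibrium}
In the game, each agent reports an element of $\PP$. The above formulas, applied to the reports, produce a valuation measure $\Q$ and securities $(C_i)_{i\in I}$, and agent $i$ obtains $\U_i(C_i)$. The pair $(\Q,(C_i)_{i\in I})$ is a \emph{Nash equilibrium} if no agent benefits from changing their report. Its aggregate gain is $\ug=\sum_i\U_i(C_i)$.

We use two results of \cite{AK17}. By their Theorem 3.7, every market has a Nash equilibrium. By their Theorem 3.2, a pair with $\Q\in\PP$ is a Nash equilibrium if and only if $C_i>-\delta_{-i}$ and $\E_\Q[C_i]=0$ for all $i$, and there are constants $z_i$ summing to zero such that
\begin{equation}\label{eq:AK}
C_i+\delta_i\log(1+C_i/\delta_{-i})=z_i+C_i^*+\delta_iL\quad(i\in I),\qquad\log(\ud\Q/\ud\Q^*)\sim-L,
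\end{equation}
where $L=\sum_j\lambda_j\log(1+C_j/\delta_{-j})$. We need this in the following form; compare \cite[\S3.3.5]{AK17}.

\begin{lem}\label{lem:nash}
A pair $(\Q,(C_i)_{i\in I})$ with $\Q\in\PP$ is a Nash equilibrium if and only if
\begin{gather}
\textstyle\sum_jC_j=0,\qquad C_i>-\delta_{-i},\qquad\E_\Q[C_i]=0,\qquad\forall i\in I,\label{eq:feas}\\
\log(\ud\prob_i/\ud\Q)\sim C_i/\delta_i+\log(1+C_i/\delta_{-i}),\qquad\forall i\in I.\label{eq:beliefs}
\end{gather}
\end{lem}

Securities satisfying \eqref{eq:feas} are bounded. Hence any pair satisfying \eqref{eq:feas} is a Nash equilibrium of the market whose beliefs are \emph{defined} by \eqref{eq:beliefs}.

\section{Guaranteed Gains from Trade}\label{sec:gains}

\subsection{The contraction factor}
Nash securities are bounded in terms of the risk tolerances alone, whereas $\up$ can be arbitrarily large. No inequality $\ug\ge c\,\up$ with $c>0$ can therefore hold for all beliefs, and we compare gains on an exponential scale.

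\begin{defn}
The \emph{contraction factor} $K(\lambda)$ of a profile $\lambda$ is the largest $K\ge1$ such that
\begin{equation}\label{eq:K}
K\big(e^{(\up-\ug)/\delta}-1\big)\le e^{\up/\delta}-1
\end{equation}
holds for every Nash equilibrium of every market with profile $\lambda$.
\end{defn}

Multiplying by $e^{-\up/\delta}$ shows that \eqref{eq:K} is equivalent to
\begin{equation}\label{eq:frac}
1-e^{-\ug/\delta}\ge(1-1/K)\big(1-e^{-\up/\delta}\big).
\end{equation}
By Hoeffding's lemma for a Bernoulli variable, \eqref{eq:frac} implies
\begin{equation}\label{eq:linear}
\ug\ge(1-1/K)\,\up-(\up)^2/(8\delta).
\end{equation}
Thus, when $\up/\delta$ is small, $1-1/K$ is essentially a guaranteed fraction of the monetary gain.

\subsection{Two agents, or equal risk tolerances}
In these two cases the worst equilibrium gain can be found exactly. The proof is in \S\ref{pf:sharp}.

\begin{thm}\label{thm:sharp}
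Suppose that $n=1$, or that $\delta_0=\dots=\delta_n$. Then every Nash equilibrium satisfies
\begin{equation}\label{eq:sharp}
\ug\ge-\delta\log\Big(\frac1e+\Big(1-\frac1e\Big)e^{-\up/\delta}\Big).
\end{equation}
For any such risk tolerances and any prescribed value of $\up>0$, the right-hand side is the infimum of $\ug$ over all markets and their Nash equilibria. In particular, $K(\lambda)=e$.
\end{thm}

The next example shows where the number $e$ comes from.

\begin{exa}\label{ex:worst}
Take any profile, and let $\Omega=I\cup\{*\}$. For $s>0$, define $\Pi^s=(\Pi^s_i)_{i\in I}$ by
\[
\Pi_i^s(*)=\frac1{1+s},\qquad\Pi_i^s(i)=0,\qquad\Pi_i^s(j)=\frac s{1+s}\,\frac{\lambda_j}{\lambda_{-i}}\quad(j\in I\setminus\{i\}).
\]
Each agent rules out one state, and \eqref{eq:ustar} gives $e^{\up/\delta}-1=s$. Consider the trade in which nothing is paid in state $*$, while in state $j$ agent $j$ pays the liability bound $\delta_{-j}$ and each other agent $i$ receives $\delta_i$. Receiving $\delta_i$ divides marginal utility by $e$, so this trade turns the endowment-adjusted beliefs $\Pi^s$ into $\Pi^{s/e}$. The beliefs here are not equivalent, but we show in \S\ref{pf:slow} that the trade is a limit of Nash equilibria of genuine markets.
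\end{exa}

\begin{rem}
As $\up\to\infty$, the bound \eqref{eq:sharp} tends to $\delta$. This is the limiting Nash gain in \cite[Example 3.4]{AK17}, so that example is asymptotically a worst case. In the opposite regime of \cite[\S4.1]{AK17}, one has $n=1$, $\delta_0\to\infty$ and $\ent(\prob_0|\,\prob_1)<\infty$. There $\up$ has a finite limit, and \eqref{eq:linear} shows that at most a fraction $1/e$ of it is lost.
\end{rem}

\subsection{Arbitrary risk tolerances}
With three or more agents, unequal risk tolerances always weaken the guarantee, but only by a bounded amount. The next result is proved in \S\ref{pf:general}.

\begin{thm}\label{thm:general}
For every $n\ge1$ and every profile $\lambda$,
\[
\max\big\{2,\ \exp(1-4\max\nolimits_i\lambda_i)\big\}\le K(\lambda)\le e.
\]
Moreover, $K(\lambda)=e$ if and only if $n=1$ or $\lambda_0=\dots=\lambda_n$. The infimum of $K(\lambda)$ over all $n$ and $\lambda$ is at most $\big((e^7+3e^4)/4\big)^{1/7}<2.275$.
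\end{thm}

In terms of \eqref{eq:frac}, the best fraction valid for all markets lies in $[0.5,0.561)$. The upper estimate comes from markets in which one agent holds six sevenths of the risk tolerance and faces many small counterparties.

\section{Retrading}\label{sec:retrade}

It is noted in \cite[\S3.3.5]{AK17} that agents would like to trade further after a Nash transaction. Suppose that the market reopens, and that the securities already acquired become part of the endowments. The agents then face a game of the same kind.

\begin{defn}
A \emph{myopic retrading path} is a sequence $(\Q^t,(C_i^t)_{i\in I})_{t\ge1}$ whose $t$-th term is a Nash equilibrium of the market $(\delta_i,\prob_i^{t-1})_{i\in I}$, where
\begin{equation}\label{eq:update}
S_i^t=\sum_{r=1}^tC_i^r,\qquad\frac{\ud\prob_i^t}{\ud\prob_i}=\exp\Big(\frac{\U_i(S_i^t)-S_i^t}{\delta_i}\Big),\qquad t\ge0.
\end{equation}
The \emph{unrealised gain} after $t$ rounds is $\ell_t=\up-\sum_i\U_i(S_i^t)$.
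\end{defn}

Agents are myopic in that they do not anticipate later rounds. Paths always exist, but need not be unique. Since $\sum_iS_i^t=0$, it follows from \eqref{eq:ustar} and \eqref{eq:update} that the market $(\delta_i,\prob_i^t)_{i\in I}$ has Arrow-Debreu valuation measure $\Q^*$ and Arrow-Debreu gain $\ell_t$.

\begin{thm}\label{thm:retrade}
Along every myopic retrading path,
\[
e^{\ell_t/\delta}-1\le K(\lambda)^{-t}\big(e^{\up/\delta}-1\big)\le2^{-t}\big(e^{\up/\delta}-1\big),\qquad t\ge0.
\]
Furthermore, $S_i^t\to C_i^*+z_i$ almost surely for all $i\in I$, where the constants $z_i\ge-\up_i$ sum to zero.
\end{thm}

No profile can guarantee a rate faster than $e^{-t}$, over any horizon.

\begin{prop}\label{prop:slow}
Fix any risk tolerances, an integer $t\ge1$, $a>0$ and $\epsilon\in(0,1)$. There are a market with $n+2$ states and $\up=a$, and a myopic retrading path, for which $e^{\ell_t/\delta}-1>(1-\epsilon)e^{-t}(e^{a/\delta}-1)$.
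\end{prop}

The proofs are in \S\ref{pf:retrade} and \S\ref{pf:slow}. For $0<\ell<\up$, put
\[
\tau=\log\frac{e^{\up/\delta}-1}{e^{\ell/\delta}-1}.
\]
The worst-case number of rounds needed to bring the unrealised gain from $\up$ down to $\ell$ is then exactly $\lceil\tau\rceil$ for two agents or equal risk tolerances. For any profile it lies between $\lceil\tau\rceil$ and $\lceil\tau/\log2\rceil$.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:nash}}
Recall that $C_i^*/\delta_i\sim\log(\ud\prob_i/\ud\Q^*)$. Hence \eqref{eq:AK} implies \eqref{eq:beliefs}, and summing its first part over $i$ gives $\sum_iC_i=0$. Conversely, assume \eqref{eq:feas} and \eqref{eq:beliefs}. Averaging \eqref{eq:beliefs} with weights $\lambda_i$ gives $\log(\ud\Q^*/\ud\Q)\sim L$. Subtracting this from \eqref{eq:beliefs} gives the first part of \eqref{eq:AK} for some constants $z_i$, and summing over $i$ shows that $\sum_iz_i=0$.

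\subsection{A reformulation}
Dividing risk tolerances and securities by $\delta$, we assume throughout the rest of the appendix that $\delta=1$. Given a Nash equilibrium, write $\E=\E_\Q$ and
\begin{gather*}
x_i=C_i/\lambda_i,\qquad d_i=C_i/\lambda_{-i},\qquad D_i=1+d_i>0,\\
G=\prod_iD_i^{\lambda_i},\qquad m_i=\E[D_ie^{x_i}],\qquad M=\prod_im_i^{\lambda_i}.
\end{gather*}
The variables $x_i$ and $d_i$ are bounded with mean zero, and $\sum_i\lambda_ix_i=0$. By \eqref{eq:beliefs}, $\ud\prob_i/\ud\Q=D_ie^{x_i}/m_i$. Therefore $\U_i(C_i)=\lambda_i\log m_i$, which is nonnegative because $m_i\ge1+\E[d_ix_i]\ge1$. Together with \eqref{eq:ustar}, this gives $e^{\ug}=M$ and $e^{\up}=M/\E[G]$. Thus \eqref{eq:K} is equivalent to
\begin{equation}\label{eq:goal}
M+(K-1)\E[G]\ge K.
\end{equation}
We use H\"older's inequality in the following form. For positive weights $w_i$ summing to one, constants $c_i\ge0$ and random variables $f_i\ge0$,
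\begin{equation}\label{eq:holder}
\prod_i(c_i+\E[f_i])^{w_i}\ge\prod_ic_i^{w_i}+\E\Big[\prod_if_i^{w_i}\Big].
\end{equation}
Finally, put $\rho=e-1$ and $h(y)=e^y-ey$, and note that $h\ge0$.

\subsection{Proof of Theorem \ref{thm:sharp}}\label{pf:sharp}
The bound \eqref{eq:sharp} is \eqref{eq:goal} with $K=e$. Its sharpness is the case $t=1$ of Proposition \ref{prop:slow}, which is proved independently in \S\ref{pf:slow}.

\subsubsection{Two agents}
We first show that
\begin{equation}\label{eq:h}
h(x)\ge e^x(1-x)^e,\qquad x\le1.
\end{equation}
With $s=1-x$, this says that $f(s)=1+(s-1)e^s-s^e$ is nonnegative on $[0,\infty)$. We have $f(0)=f(1)=0$, and $f'(s)=es(e^{s-1}-s^{e-2})$ has the sign of $s-1-(e-2)\log s$. The latter function is strictly convex, is positive near $0$, and vanishes at $1$ with slope $3-e>0$. So $f$ first increases and then decreases on $[0,1]$, and it increases on $[1,\infty)$. This proves \eqref{eq:h}.

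For $n=1$ we have $x_0=1-D_1$ and $x_1=1-D_0$. Hence, for both agents, $\E[D_ix_i]=1-\E[D_0D_1]$, and this number equals $\E[d_ix_i]\ge0$. It follows that
\[
m_i=e\,(1-\E[D_0D_1])+\E[D_ih(x_i)].
\]
By \eqref{eq:h} and Bernoulli's inequality $r^e\ge er-\rho$,
\[
\prod_i(D_ih(x_i))^{\lambda_i}\ge G\big(D_1^{\lambda_0}D_0^{\lambda_1}\big)^e=G\,(D_0D_1/G)^e\ge eD_0D_1-\rho G.
\]
Now \eqref{eq:holder} gives $M\ge e-\rho\E[G]$, as required.

\subsubsection{Equal risk tolerances}
Let $n\ge2$, and write $\av\cdot$ for the average over $i\in I$. Here $x_i=nd_i$ and $\av d=0$. Define
\[
y_i=x_i+\log(M/m_i),\qquad v=\sqrt{n\av{d^2}}.
\]
Then $\av y=0$ and $\E[D_ie^{y_i}]=M$. Since $\E[D_i]=1$, we also have $\E\av{Dy}=\E\av{Dx}=\E[v^2]$. Therefore $M=\E[\av{Dh(y)}+ev^2]$, and it suffices to prove the pointwise inequality
\begin{equation}\label{eq:point}
\av{Dh(y)}+ev^2+\rho G\ge e.
\end{equation}
This is clear if $v\ge1$. If $v=0$, it follows from $\av{e^y}\ge1$. So let $0<v<1$. From $\av d=0$ and the Cauchy-Schwarz inequality we get $\sum_jd_j^2\ge(1+1/n)d_i^2$, that is, $|d_i|\le v$ for all $i$.

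The function $(s-\log(1+s))/s^2=\int_0^1r(1+rs)^{-1}\ud r$ is decreasing on $(-1,\infty)$. Hence $\log D_i\ge d_i+d_i^2(v+\log(1-v))/v^2$. Averaging, and using $n\ge2$, we obtain
\begin{equation}\label{eq:G}
G\ge\gamma(v):=\sqrt{(1-v)e^v}.
\end{equation}

Next, let $\xi(q)=q-q\log q$, so that $e^y\ge qy+\xi(q)$ for all $q>0$. Choose $q_i=e-\rho(1-v)/D_i$, and note that $q_i\ge1$. Then $D_ih(y_i)\ge D_i\xi(q_i)-\rho(1-v)y_i$, whence $\av{Dh(y)}\ge\av{D\xi(q)}$. We have $\av D=1$ and
\[
\bar q:=\av{Dq}=1+\rho v,\qquad q_i-\bar q=\rho(1-v)d_i/D_i.
\]
Since $\xi''\ge-1$ on $[1,\infty)$, Taylor's formula at $\bar q$ gives
\begin{equation}\label{eq:Dh}
\begin{split}
\av{Dh(y)}&\ge\xi(1+\rho v)-\tfrac12\rho^2(1-v)^2\av{d^2/D}\\
&\ge\xi(1+\rho v)-\tfrac14\rho^2(1-v)v^2.
\end{split}
\end{equation}
The last step uses $D_i\ge1-v$ and $\av{d^2}\le v^2/2$.

By \eqref{eq:G} and \eqref{eq:Dh}, inequality \eqref{eq:point} follows from
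\[
\frac{1-\xi(1+\rho v)}{v^2}+\frac{\rho^2(1-v)}4+\rho\,\frac{1-\gamma(v)}{v^2}\le e,\qquad0<v<1.
\]
The first term equals $\rho^2\int_0^1(1-r)(1+\rho vr)^{-1}\ud r$, so it is convex in $v$. The second is affine. The third is a power series with nonnegative coefficients, because $-\gamma'(v)=\frac12ve^{v/2}(1-v)^{-1/2}$. The left-hand side is therefore convex. Its limit at $0$ is $(3\rho^2+\rho)/4<2.65<e$, and its limit at $1$ is $1+\rho=e$. This completes the proof.

\subsection{Proof of Theorem \ref{thm:general}}\label{pf:general}

\subsubsection{A pointwise estimate}
Fix $K\in[2,e]$, put $\sigma=K-1$, and define
\[
A_j=D_j-Kd_je^{-x_j},\qquad\text{so that}\qquad m_j=\E[A_je^{x_j}].
\]
For $b\in[0,1)$, let $\phi(b)=(1+\sigma b)\log(1+\sigma b)+\sigma(1-b)\log(1-b)$. Then $\phi(0)=\phi'(0)=0$, and $\phi''$ is positive and convex. Hence $\phi(b)/b^2=\int_0^1(1-r)\phi''(rb)\ud r$ is positive and convex, with limits $\sigma K/2$ at $0$ and $K\log K$ at $1$. As $\sigma/2\le\log K$,
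\begin{equation}\label{eq:phi}
0\le\phi(b)\le Kb^2\big((1-b)\sigma/2+b\log K\big)\le b^2K\log K.
\end{equation}
For $X,Y>0$, apply the arithmetic-geometric mean inequality to $X/(1+\sigma b)$ and $Y/(1-b)$, with weights $(1+\sigma b)/K$ and $\sigma(1-b)/K$. This gives
\begin{equation}\label{eq:amgm}
(1+\sigma b)\log X+\sigma(1-b)\log Y\ge\phi(b)\quad\Longrightarrow\quad X+\sigma Y\ge K.
\end{equation}

We shall choose $b$ state by state. In a given state, call agent $j$ a \emph{payer} if $d_j<0$ and a \emph{receiver} otherwise. For a payer put $b_j=-d_j\in(0,1)$. Jensen's inequality applied to $A_j=(1-b_j)+Kb_je^{-x_j}$ yields
\begin{equation}\label{eq:payer}
\log A_j\ge\log(1+\sigma b_j)+\frac{\lambda_{-j}}{\lambda_j}\,\frac{Kb_j^2}{1+\sigma b_j}.
\end{equation}

\begin{lem}\label{lem:sum}
Fix a state and $J\subseteq I$ with $A_j>0$ for all $j\in J$. Let $b$ be the largest $b_j$ among payers in $J$, with $b=0$ if there are none. Let $\theta\in[0,1]$ satisfy $\theta Kb^2\ge\phi(b)$, and set
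\[
F_j=(1+\sigma b)\big(\theta\log A_j+(1-\theta)\log(1+\sigma b)\big)+\sigma(1-b)\log D_j.
\]
If $F_j\ge\phi(b)-\theta Kb^2$ for all receivers $j\in J$, then $\sum_{j\in J}\lambda_jF_j\ge\phi(b)$.
\end{lem}

\begin{proof}
This is immediate if $b=0$. Otherwise, let $k\in J$ be a payer with $b_k=b$. By \eqref{eq:payer}, $\lambda_kF_k\ge\lambda_k\phi(b)+\lambda_{-k}\theta Kb^2$. Any other payer in $J$ has $F_j\ge\phi(b_j)\ge0$, by \eqref{eq:payer} and $b_j\le b$. The receivers have total weight at most $\lambda_{-k}$, so they contribute at least $\lambda_{-k}(\phi(b)-\theta Kb^2)$. Adding these bounds proves the claim.
\end{proof}

\subsubsection{The bound $K(\lambda)\ge2$}
Take $K=2$. Let $J=\{j:\lambda_j\le1/2\}$ and $\mu=\sum_{j\in J}\lambda_j$. If $J=I$, put $d=0$. Otherwise exactly one agent, say $0$, lies outside $J$; then $\mu<1/2$, and we put $d=d_0$. In both cases $\E[d]=0$ and $\sum_{j\in J}\lambda_jx_j=-\mu d$. Write $D=1+d$.

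For $j\in J$ we have $|x_j|\ge|d_j|$. A receiver in $J$ thus has $e^{-x_j}\le1/D_j$, and so
\begin{equation}\label{eq:receiver}
A_j\ge\frac{1+d_j^2}{D_j}\ge2\sqrt2-2>e^{-1/5}.
\end{equation}
Payers have $A_j\ge1$. Define $A=\prod_{j\in J}A_j^{\lambda_j/\mu}$ and $\Gamma=\prod_{j\in J}D_j^{\lambda_j/\mu}$. Since $A>e^{-1/5}>2/e$, we have $A+2de^d>0$. By \eqref{eq:holder},
\[
\prod_{j\in J}m_j^{\lambda_j/\mu}\ge\E[Ae^{-d}]=\E[e^{-d}(A+2de^d)].
\]
If $J\ne I$, apply \eqref{eq:holder} once more to include $m_0=\E[De^{x_0}]$, noting that $\lambda_0x_0=\mu d$. In either case,
\[
M\ge\E[DX],\qquad G=DY,\qquad\text{where}\quad X=\Big(\frac{A+2de^d}D\Big)^\mu,\quad Y=\Big(\frac\Gamma D\Big)^\mu.
\]
As $\E[D]=1$, inequality \eqref{eq:goal} follows once we show that $X+Y\ge2$ in every state.

Fix a state, and let $b$ be as in Lemma \ref{lem:sum}. Since $2\log2-1<1/2$, \eqref{eq:phi} gives
\begin{equation}\label{eq:phi2}
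\phi(b)\le b^2(1+b/2)\le b^2\,\frac{1+2b}{1+b}.
\end{equation}
Put $p=2/(1+b)\in(1,2]$ and $R=A/(1+b)$, so that $A+2de^d=(1+b)(R+pde^d)$. Suppose that, for some $\theta\in[0,1]$,
\begin{equation}\label{eq:theta}
R+pde^d\ge R^\theta D^p.
\end{equation}
Taking logarithms, the terms in $\log D$ cancel and we obtain
\[
(1+b)\log X+(1-b)\log Y\ge\sum_{j\in J}\lambda_jF_j.
\]
By \eqref{eq:amgm}, it is then enough to check the hypotheses of Lemma \ref{lem:sum}.

To verify \eqref{eq:theta}, we use the inequality
\begin{equation}\label{eq:W}
W+pde^d\ge W^{1-p/4}D^p,\qquad W\ge1.
\end{equation}
Indeed, write $W=e^{2w}$ with $w\ge0$. On $(-1,\infty)$, the function $d\mapsto e^w(1+d)^2-2de^d$ has derivative $2(1+d)(e^w-e^d)$, so its maximum is $e^w(1+w^2)\le W$. Thus $1+2de^d/W\ge D^2W^{-1/2}$. Since $1+ps\ge(1+2s)^{p/2}$ for $s\ge-1/2$, \eqref{eq:W} follows.

\smallskip
\noindent\emph{Case 1: $R\ge1$.} By \eqref{eq:W}, inequality \eqref{eq:theta} holds with $\theta=1-p/4=(1+2b)/(2+2b)$. By \eqref{eq:phi2}, $2\theta b^2\ge\phi(b)$. It suffices to show that $F_j\ge0$ for every receiver $j\in J$, where now
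\[
F_j=(\tfrac12+b)\log A_j+\tfrac12\log(1+b)+(1-b)\log D_j.
\]
This is clear if $A_j\ge1$. Otherwise let $r=-\log A_j$. By \eqref{eq:receiver}, $0<r<1/5$ and $\log D_j\ge r$. Hence
\[
F_j\ge(\tfrac12-2b)r+\tfrac12\log(1+b)\ge-\tfrac32br+\tfrac12b\log2\ge0.
\]

\smallskip
\noindent\emph{Case 2: $R<1$ and $d\ge0$.} Here $R+pde^d\ge R(1+pde^d)\ge RD^p$, by \eqref{eq:W} with $W=1$. So \eqref{eq:theta} holds with $\theta=1$. By \eqref{eq:phi2}, it suffices to show that every receiver $j\in J$ has
\[
F_j=(1+b)\log A_j+(1-b)\log D_j\ge-b^2/(1+b).
\]
If $d_j\ge1$, then $A_j\ge1$ by \eqref{eq:receiver}, and $F_j\ge0$. If $d_j<1$, then $s=\log D_j$ satisfies
\[
s^2\le\frac{d_j^2}{1+d_j}\le\frac{d_j^2}{1+d_j^2}\le\log(1+d_j^2),
\]
where the first step is $s\le2\sinh(s/2)$. Thus $\log A_j\ge s^2-s$ by \eqref{eq:receiver}, and $F_j\ge(1+b)s^2-2bs\ge-b^2/(1+b)$.

\smallskip
\noindent\emph{Case 3: $R<1$ and $d<0$.} Here $J\ne I$, so $\mu<1/2$. We claim that $b<1/2$. Otherwise, take a payer $k\in J$ with $b_k=b$. By \eqref{eq:payer}, \eqref{eq:receiver} and $\lambda_{-k}\ge2(\mu-\lambda_k)$,
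\begin{align*}
\mu\log R&\ge\lambda_{-k}\frac{2b^2}{1+b}-(\mu-\lambda_k)\Big(\log(1+b)+\frac15\Big)\\
&\ge(\mu-\lambda_k)\Big(\frac{4b}3-\log(1+b)-\frac15\Big).
\end{align*}
The last bracket is increasing in $b$ and positive at $b=1/2$. This contradicts $R<1$ and proves the claim.

Write $\beta=-d\in(0,1)$ and $c=2\beta e^{-\beta}$. Then
\[
1-c-c^2/4-D^2=c\,(e^\beta-1-\beta\cosh\beta)\ge0,
\]
because $e^\beta-1\ge\beta+\frac23\beta^3$, while $\cosh\beta\le1+(\cosh1-1)\beta^2\le1+\frac23\beta^2$. For a receiver $j\in J$, \eqref{eq:receiver} now gives
\[
(A_j-c)D_j\ge1+d_j^2-c(1+d_j)\ge1-c-c^2/4\ge D^2.
\]
For a payer $j\in J$ we have $e^{-x_j}\ge1+b_j$, so that $A_jD_j\ge1+b_j^2(1-2b_j)\ge1$. Hence $(A_j-c)D_j\ge1-c\ge D^2$ as well. By \eqref{eq:holder}, $A-c\ge\prod_{j\in J}(A_j-c)^{\lambda_j/\mu}$, and therefore $(A-c)\Gamma\ge D^2$. This says that $XY\ge1$, which implies $X+Y\ge2$.

\subsubsection{The bound $K(\lambda)\ge\exp(1-4\max_i\lambda_i)$}
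Let $\bar\lambda=\max_i\lambda_i$ and $K=e^{1-4\bar\lambda}$. By the previous step we may assume $K>2$. Then $\bar\lambda<1/12$ and $1<\sigma<\sqrt3$. We apply Lemma \ref{lem:sum} with $J=I$ and $\theta=1$. By \eqref{eq:phi}, $\phi(b)-Kb^2\le-4K\bar\lambda b^2$, so we need $A_j>0$ and $F_j\ge-4K\bar\lambda b^2$ for receivers.

If $x_j\ge1$, then $A_j\ge1$ and $F_j\ge0$. If $0\le x_j<1$, convexity gives $e^{-x_j}\le1-(1-1/e)x_j$. Since $K(1-1/e)>1$, we get $A_j\ge1-r$, where $r=d_j(\sigma-x_j)$ satisfies $0\le r\le\sigma d_j<1/2$. Using $\log(1-r)\ge-r-r^2$ and $x_j\ge(1/\bar\lambda-1)d_j$, we obtain $\log A_j\ge-\sigma d_j+(1/\bar\lambda-4)d_j^2$. Together with $\log D_j\ge d_j-d_j^2/2$, this yields
\[
F_j\ge-\sigma Kbd_j+\Big(\frac1{\bar\lambda}-5\Big)d_j^2\ge-\frac{\sigma^2K^2\bar\lambda b^2}{4(1-5\bar\lambda)}\ge-4K\bar\lambda b^2,
\]
because $\sigma^2K<9$ and $4(1-5\bar\lambda)>7/3$.

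Lemma \ref{lem:sum} and \eqref{eq:amgm} now give $\prod_jA_j^{\lambda_j}+\sigma G\ge K$ in every state. By \eqref{eq:holder}, $M\ge\E[\prod_jA_j^{\lambda_j}]$, and \eqref{eq:goal} follows.

\subsubsection{The profiles with $K(\lambda)=e$}
Proposition \ref{prop:slow} with $t=1$ gives $K(\lambda)\le e$ for every profile. In view of Theorem \ref{thm:sharp}, it remains to prove strict inequality when there are distinct agents $i,j,k$ with $\lambda_i\ne\lambda_j$. On the simplex $\Sigma=\{c\in\mathbb R^I:\sum_lc_l=0,\ c_l\ge-\lambda_{-l}\text{ for all }l\}$, define
\[
\Phi(c)=\sum_l\lambda_l\Big(1+\frac{c_l}{\lambda_{-l}}\Big)\big(e^{c_l/\lambda_l}-e\big)+\rho\prod_l\Big(1+\frac{c_l}{\lambda_{-l}}\Big)^{\lambda_l}.
\]
Since $M\le\sum_l\lambda_lm_l$, every equilibrium satisfies $M+\rho\E[G]-e\le\E[\Phi(C)]$.

The product vanishes on the face $c_k=-\lambda_{-k}$. At the point of this face with $c_l=\lambda_l$ for all $l\ne k$, we have $\Phi=0$. The derivative there, in the direction that raises $c_i$ and lowers $c_j$ equally, is $e/\lambda_{-i}-e/\lambda_{-j}\ne0$. So $\Phi$ takes a negative value on the face and, by continuity, at some point $c$ in the relative interior of $\Sigma$.

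On a space with two states, let $C=c$ with $\Q$-probability $\eta$, and $C=-\eta c/(1-\eta)$ otherwise. For small $\eta>0$ this satisfies \eqref{eq:feas}, so it is an equilibrium of some market. Now $\Phi(0)=0$, and all partial derivatives of $\Phi$ at $0$ equal $1$. As $\sum_lc_l=0$, we get $\E[\Phi(C)]=\eta\Phi(c)+O(\eta^2)$, which is negative for small $\eta$. Hence \eqref{eq:goal} fails for $K=e$.

\subsubsection{A dominant agent}
Let $n\ge2$, $\lambda_0=6/7$ and $\lambda_j=1/(7n)$ for $j\ge1$. On $\Omega=I$, let $\Q(0)=3/4$ and $\Q(k)=1/(4n)$ for $k\ge1$. In state $0$, put $C_0=-1/7$ and $C_j=\lambda_j$ for $j\ge1$. In state $k\ge1$, put
\[
C_0=\frac37,\qquad C_k=-\lambda_{-k},\qquad C_j=\lambda_j\,\frac{4n-1}{n-1}\quad(j\ne0,k).
\]
These securities sum to zero, have mean zero and satisfy $C_i\ge-\lambda_{-i}$. They have $G=0$ in every state. For $\eta\in(0,1)$, the securities $(1-\eta)C$ satisfy \eqref{eq:feas}. Applying \eqref{eq:goal} to them and letting $\eta\to0$ gives $K(\lambda)\le M$, with $M$ computed from $C$. Here $m_0=e^{1/2}$, and the common value of $m_1,\dots,m_n$ tends to $(3e+e^4)/4$ as $n\to\infty$. Therefore $M^7\to(e^7+3e^4)/4<315.2<2.275^7$.

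\subsection{Proof of Theorem \ref{thm:retrade}}\label{pf:retrade}
The market in round $t$ has Arrow-Debreu gain $\ell_{t-1}$. By \eqref{eq:update}, the Nash gain of agent $i$ in that market is $\U_i(S_i^t)-\U_i(S_i^{t-1})$, so the aggregate Nash gain is $\ell_{t-1}-\ell_t$. Thus \eqref{eq:K} reads $K(\lambda)(e^{\ell_t}-1)\le e^{\ell_{t-1}}-1$. Induction and Theorem \ref{thm:general} give the stated bound. In particular, $\sum_t\ell_t<\infty$.

Individual Nash gains are nonnegative, so each $\U_i(S_i^t)$ increases to a limit $\up_i+z_i\ge0$. These limits sum to $\up$, and hence $\sum_iz_i=0$. With $Z_i^t=\ud\prob_i^t/\ud\Q^*$,
\[
\lambda_i\E_{\Q^*}[Z_i^t-1-\log Z_i^t]=\lambda_i\ent(\Q^*|\,\prob_i^t)\le\ell_t.
\]
The nonnegative series $\sum_t(Z_i^t-1-\log Z_i^t)$ is therefore almost surely finite, and $Z_i^t\to1$ almost surely. Finally, \eqref{eq:update} gives
\[
S_i^t=C_i^*+\U_i(S_i^t)-\up_i-\lambda_i\log Z_i^t\longrightarrow C_i^*+z_i.
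\]

\subsection{Proof of Proposition \ref{prop:slow}}\label{pf:slow}
We run the game backwards. On $\Omega=I\cup\{*\}$, let $\mathcal D$ be the set of families $\Pi=(\Pi_i)_{i\in I}$ of probabilities for which the probability $\Q=\frac1n\sum_i\lambda_{-i}\Pi_i$ has full support. For $\Pi\in\mathcal D$, put $C_i=\lambda_{-i}(\ud\Pi_i/\ud\Q-1)$, and let $(T\Pi)_i$ be the probability proportional to $e^{C_i/\lambda_i}\Pi_i$. The map $T$ is continuous and preserves supports, so it maps $\mathcal D$ into itself.

If every $\Pi_i$ has full support, Lemma \ref{lem:nash} shows that $(\Q,(C_i)_{i\in I})$ is a Nash equilibrium for the beliefs $T\Pi$. The updated beliefs \eqref{eq:update} after this trade are $\Pi$. So the market with beliefs $T^t\Pi$ has a myopic retrading path with $\ell_t=\up(\Pi)$, where
\[
\up(\Pi)=-\log\sum_{\omega\in\Omega}\prod_i\Pi_i(\omega)^{\lambda_i}.
\]

For the family $\Pi^s$ of Example \ref{ex:worst}, we have $\Q(*)=1/(1+s)$ and $\Q(j)=\lambda_js/(1+s)$. Hence $C_i(*)=0$ and $C_i(j)=\lambda_i$ for $j\ne i$, so that $T\Pi^s=\Pi^{es}$.

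Let $\Pi^{s,\eta}$ be obtained by mixing each $\Pi_i^s$ with the uniform probability, the latter having weight $\eta\in(0,1)$. Put $s_0=e^{-t}(e^a-1)$. As $\eta\to0$,
\[
\up(\Pi^{s,\eta})\to\log(1+s),\qquad\up(T^t\Pi^{s,\eta})\to\log(1+e^ts),
\]
uniformly on the interval $|s-s_0|\le\epsilon s_0/2$. For small $\eta$, the intermediate value theorem gives an $s$ in this interval with $\up(T^t\Pi^{s,\eta})=a$. For $\eta$ small enough, the corresponding path has $e^{\ell_t}-1>(1-\epsilon)s_0$, as claimed.

\end{document}
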